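# A Short Proof of the Completeness of CF-Induction with γ-Operator, and the Condition It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** CF-induction with $\gamma$-operator builds a hypothesis by adding literals to the clauses of a bridge formula, negating the result and replacing terms by variables. Yamamoto, Ray and Inoue argue that it is complete by reordering resolution derivations. Their proof takes for granted a covering property: every consequence in the production field is subsumed by a characteristic clause. Under the same property we give a short proof, which consists of one application of Herbrand's theorem and one explicit construction. We also prove the property when a subsuming clause may not be longer than the clause it subsumes, so that completeness is then unconditional. Without this length condition, as in the printed definitions, the theorem can fail. For production fields generated by literals without Skolem constants, our construction determines exactly which hypotheses remain derivable.

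**Keywords:** inverse entailment, CF-induction, $\gamma$-operator, completeness.

## 1 Introduction

Explanatory induction asks for a hypothesis $H$ that is consistent with a background theory $B$ and, together with $B$, entails the observations $E$. Inverse entailment [5] treats this as the deductive problem $B\wedge\neg E\models\neg H$. CF-induction [2] solves it for full clausal theories by way of a *bridge formula* $CC$. This consists of instances of *characteristic clauses*, the subsumption-minimal consequences of $B\wedge\neg E$ within a language bias.

Yamamoto, Ray and Inoue [12] reduced the operators needed to pass from $CC$ to $H$ to two. The $\gamma$-operator adds literals to the clauses of $CC$ and yields a theory $G$. Anti-instantiation is then applied to the clausal form $\overline G$ of $\neg G$. Their main theorem [12, Theorem 7] says that every hypothesis arises in this way, up to logical equivalence.

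They obtain $G$ by rearranging a resolution derivation. In this paper we write it down directly. Suppose that $CC$ is ground and contradicts $H$. Let $\sigma$ replace the variables of $H$ by Skolem constants, let $\overline H$ be the clausal form of $\neg(H\sigma)$, and put

$$G=\{\,C\cup D : C\in CC,\ D\in\overline H\,\}. \tag{1}$$

This theory visibly comes from $CC$ by adding literals. Since $G\equiv CC\vee\overline H$, we have

$$H\models\overline G\models H\sigma. \tag{2}$$

Turning the Skolem constants of $\overline G$ into variables therefore gives a theory equivalent to $H$.

The statement in [12] needs one correction. The proof of [12, Lemma 1] treats it as a matter of definition that every consequence within the bias is subsumed by a characteristic clause. We call this the *covering property*, and we prove the completeness theorem under it. We show that the property always holds if subsumption carries the customary length condition. The definition printed in [12] omits that condition, and then both the property and the theorem can fail. For that definition we give a necessary and sufficient condition for a hypothesis to be derivable, provided the bias is specified without Skolem constants.

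Section 2 fixes the definitions, and Section 3 verifies construction (1). Section 4 proves soundness and completeness and then examines what happens without the covering property. Section 5 compares the proof with earlier work, and Section 6 concludes.

## 2 Background

### 2.1 Notation and Terminology

We work in first-order logic without built-in equality. The literal complementary to $L$ is written $\neg L$. A *clause* is a finite set of literals, read as their universally closed disjunction. A *clausal theory* is a finite set of clauses, read as their conjunction. Logical equivalence is written $\equiv$.

An infinite supply of *Skolem constants* is reserved for Skolemisation, and instances may contain them. An expression without them is *Skolem-free*. Background theories, observations and hypotheses are Skolem-free.

Let $\Sigma=\{C_1,\dots,C_n\}$ be a clausal theory with its clauses standardised apart, and let $\sigma$ map its variables to distinct new Skolem constants. The *complement* of $\Sigma$ is the ground theory

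$$\overline\Sigma=\{\,\{\neg L_1,\dots,\neg L_n\} : L_1\in C_1\sigma,\ \dots,\ L_n\in C_n\sigma\,\}.$$

By distributivity, $\overline\Sigma\equiv\neg(\Sigma\sigma)$. Hence $\overline\Sigma\models\neg\Sigma$, with equivalence when $\Sigma$ is ground. Deleting redundant clauses from a complement affects none of our proofs.

A clause $C$ *subsumes* a clause $D$ in the *unrestricted* sense if $C\theta\subseteq D$ for some substitution $\theta$. It does so in the *bounded* sense if in addition $|C|\le|D|$. In either sense, $C$ *properly subsumes* $D$ if $C$ subsumes $D$ and $D$ does not subsume $C$. Statements that name neither sense hold for both.

We use two textbook facts. The first is Herbrand's theorem.

**Theorem 1.** [6] *Every unsatisfiable set of clauses has a finite unsatisfiable set of ground instances.*

The second is generalisation on constants. If $S$ and $T$ are Skolem-free clausal theories and $\sigma$ maps the variables of $T$ to distinct Skolem constants, then

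$$S\models T\sigma\quad\text{implies}\quad S\models T. \tag{3}$$

Indeed, a model of $S$ remains a model whatever values are given to these constants.

### 2.2 CF-Induction with γ-Operator

The definitions below follow [2,12]. A *production field* $\mathcal P=\langle\mathbf L\rangle$ is given by a set $\mathbf L$ of literals closed under instantiation. Let $Th_{\mathcal P}(\Sigma)$ be the set of clauses $D\subseteq\mathbf L$ with $\Sigma\models D$. The members of $Th_{\mathcal P}(\Sigma)$ that no member properly subsumes are the *characteristic clauses*, and they form the set $Carc(\Sigma,\mathcal P)$.

From now on we fix clausal theories $B$ and $E$ and a production field $\mathcal P=\langle\mathbf L\rangle$. We abbreviate

$$Carc=Carc(B\wedge\overline E,\mathcal P),\qquad NewCarc=Carc-Carc(B,\mathcal P).$$

**Definition 1 (Hypothesis).** A *hypothesis* is a Skolem-free clausal theory $H$ such that $B\wedge H\models E$, $B\wedge H$ is consistent, and $\neg L\in\mathbf L$ for each literal $L$ of $H$.

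**Definition 2 (Bridge formula).** A *bridge formula* is a finite set of instances of clauses in $Carc$ that includes an instance of a clause in $NewCarc$.

**Definition 3 ($\gamma$-operator).** We write $S\vdash_\gamma T$ if $T=(S-\{C\})\cup\{D_1,\dots,D_n\}$, where $C\in S$, $n\ge0$ and $C\subseteq D_i$ for all $i$. The reflexive transitive closure of $\vdash_\gamma$ is $\vdash_\gamma^*$.

*Anti-instantiation* replaces terms by variables, so that each original clause is an instance of the clause that takes its place.

**Definition 4.** A clausal theory $H$ is *derived* (by CF-induction with $\gamma$-operator) if it results from the following steps.

- Step 1. Choose a bridge formula $CC$.
- Step 2. Choose $G$ with $CC\vdash_\gamma^*G$.
- Step 3. Form $\overline G$.
- Step 4. Anti-instantiate $\overline G$ to a Skolem-free theory $H$ such that $B\wedge H$ is consistent and $\neg L\in\mathbf L$ for each literal $L$ of $H$.

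*Example 1.* Let $B=even(0)$ and $E=odd(s(0))$, and let $\mathbf L$ contain all literals. Then $CC=even(0)\wedge\neg odd(s(0))$ is a bridge formula. It contradicts the hypothesis $H=(even(X)\supset odd(s(X)))$.

## 3 Generalising a Ground Bridge Formula

Call a literal *plain* if it is an instance of a Skolem-free member of $\mathbf L$. A plain literal belongs to $\mathbf L$. It stays plain when its Skolem constants are uniformly replaced by variables, because it remains an instance of the same Skolem-free literal. If $L$ occurs in a hypothesis, then every instance of $\neg L$ is plain.

**Lemma 1.** *Let $H$ be a hypothesis. Let $CC$ be a finite set of ground instances of clauses in $Carc$, with plain literals, such that $H\models\neg CC$. Then some theory $H^*\equiv H$ is derived with $CC$ as its bridge formula.*

*Proof.* We carry out the four steps of Definition 4.

*Step 1.* Since $B\wedge H$ is consistent and $H\models\neg CC$, some clause of $CC$ is not entailed by $B$. The characteristic clause it instantiates is not entailed by $B$ either, so it lies in $NewCarc$. Thus $CC$ is a bridge formula.

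*Step 2.* Let $G=\{C\cup D: C\in CC,\ D\in\overline H\}$. Take the clauses $C$ of $CC$ in turn, and replace each by all the clauses of $G$ that contain it. Every clause of $G$ is added at some point, and nothing else is added. No clause of $G$ is lost, since a replaced clause that lies in $G$ is put straight back. Hence $CC\vdash_\gamma^*G$.

*Step 3.* The theory $G$ is ground, and $G\equiv CC\vee\overline H$ by distributivity. So $\overline G\equiv\neg CC\wedge H\sigma$, where $\sigma$ is the substitution used to form $\overline H$. As $H$ entails both conjuncts, $H\models\overline G\models H\sigma$.

*Step 4.* Obtain $H^*$ from $\overline G$ by replacing each Skolem constant throughout by a variable of its own. Then $\overline G=H^*\tau$, where $\tau$ undoes the replacement. Step 3 gives

$$H\models H^*\tau\qquad\text{and}\qquad H^*\models H^*\tau\models H\sigma .$$

Applying (3) to each yields $H^*\equiv H$. In particular, $B\wedge H^*$ is consistent. Finally, the literals of $G$ are plain and stay plain under the replacement, so $\neg L\in\mathbf L$ for each literal $L$ of $H^*$. $\square$

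## 4 Soundness and Completeness

Section 4.1 finishes the proof of the main theorem. Section 4.2, which that proof does not use, explains why its statement needs a condition.

### 4.1 Deriving Hypotheses under the Covering Property

**Definition 5 (Covering property).** The *covering property* holds if every clause in $Th_{\mathcal P}(B\wedge\overline E)$ contains an instance of a clause in $Carc$.

**Lemma 2.** *With bounded subsumption, the covering property holds for all $B$, $E$ and $\mathcal P$.*

*Proof.* Let $D\in Th_{\mathcal P}(B\wedge\overline E)$, and let $S$ be the set of clauses in $Th_{\mathcal P}(B\wedge\overline E)$ that subsume $D$. A clause in $S$ has at most $|D|$ literals, each of which has a literal of $D$ as an instance. So $S$ is finite up to renaming of variables. As $D\in S$, some $K\in S$ is properly subsumed by no member of $S$. By transitivity, every clause in $Th_{\mathcal P}(B\wedge\overline E)$ that subsumes $K$ lies in $S$. Hence $K\in Carc$. $\square$

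We now prove Theorems 6 and 7 of [12]. The soundness argument is essentially the one given there.

**Theorem 2 (Soundness).** *Every derived theory $H$ is a hypothesis.*

*Proof.* We have $B\wedge\overline E\models CC\models G$ and $H\models\overline G\models\neg G$. Hence $B\wedge H\models\neg\overline E\equiv E\sigma$, where $\sigma$ is the substitution used to form $\overline E$. By (3), $B\wedge H\models E$. Step 4 enforces the other conditions of Definition 1. $\square$

**Theorem 3 (Completeness).** *Suppose that the covering property holds, as it always does with bounded subsumption. Then for every hypothesis $H$, some theory $H^*\equiv H$ is derived by CF-induction with $\gamma$-operator.*

*Proof.* The theory $B\wedge\overline E\wedge H$ is unsatisfiable. By Theorem 1, there is a finite set $H_0$ of ground instances of clauses of $H$ such that $B\wedge\overline E\models\overline{H_0}$. The literals of $\overline{H_0}$ are plain, so each clause $D\in\overline{H_0}$ lies in $Th_{\mathcal P}(B\wedge\overline E)$. It therefore contains an instance $C_D$ of a clause in $Carc$. The finite set $CC=\{C_D: D\in\overline{H_0}\}$ is ground, has plain literals, and satisfies $CC\models\overline{H_0}\models\neg H$. Now apply Lemma 1. $\square$

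*Example 2.* In Example 1 we have $\overline H=even(c)\wedge\neg odd(s(c))$ for a Skolem constant $c$. Formula (1) gives

$$\begin{aligned}G={}&(even(0)\vee even(c))\wedge(even(0)\vee\neg odd(s(c)))\\&\wedge(\neg odd(s(0))\vee even(c))\wedge(\neg odd(s(0))\vee\neg odd(s(c))).\end{aligned}$$

Its complement consists of $even(0)\supset odd(s(0))$, $even(c)\supset odd(s(c))$ and some supersets of these two clauses. Replacing $c$ by $X$ gives a theory equivalent to $H$.

### 4.2 Deriving Hypotheses without the Covering Property

Lemma 1 does not depend on the covering property, and it leads to an exact criterion. We assume that every literal of $\mathbf L$ is plain. This is so whenever the bias is specified without mention of Skolem constants.

**Theorem 4.** *Suppose that every literal of $\mathbf L$ is plain, and let $H$ be a hypothesis. With either sense of subsumption, some theory $H^*\equiv H$ is derived if and only if $Carc\models\neg H$.*

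*Proof.* If $H^*\equiv H$ is derived, then $Carc\models CC\models G\models\neg H^*\equiv\neg H$. Conversely, suppose that $Carc\cup H$ is unsatisfiable. Theorem 1 gives a finite set $CC$ of ground instances of clauses in $Carc$ with $H\models\neg CC$. Its literals lie in $\mathbf L$, so Lemma 1 applies. $\square$

The condition $Carc\models\neg H$ is asserted for all hypotheses in [12, Formula (3)]. With unrestricted subsumption it can fail, so Theorem 7 of [12] is false if its definitions are read literally.

**Proposition 1.** *With unrestricted subsumption, there are $B$, $E$, $\mathcal P$ and a hypothesis $H$ such that no theory equivalent to $H$ is derived.*

*Proof.* Let the only predicates be a binary $e$ and a nullary $g$, let $\mathbf L$ contain all literals, and put

$$B=(e(X,X)\supset g)\wedge(e(X,Y)\wedge e(Y,Z)\supset e(X,Z)),\qquad E=g,\qquad H=e(a,a).$$

Then $H$ is a hypothesis. The theory $B\wedge\overline E$ says that $g$ is false and $e$ is a strict partial order. Let $M$ be the one-element structure in which $e$ holds and $g$ is false. Since $M$ satisfies $H$, by Theorem 4 it suffices to show that $M$ satisfies $Carc$.

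Suppose that $K\in Carc$ is false in $M$. Then each literal of $K$ is $g$ or has the form $\neg e(s,t)$. Draw an edge from the term $s$ to the term $t$ for each literal of the latter form.

This graph has a directed cycle. Otherwise, take the term structure on all terms, variables included, make $g$ false, and interpret $e$ as the transitive closure of the graph. This would satisfy $B\wedge\overline E$ and falsify $K$.

Let $n\ge1$ be the length of a directed cycle, and put

$$K'=\neg e(X_1,X_2)\vee\dots\vee\neg e(X_{2n-1},X_{2n})\vee\neg e(X_{2n},X_1).$$

Strict partial orders have no cycles, so $B\wedge\overline E\models K'$. Going twice round the cycle of $K$ shows that $K'$ subsumes $K$. But $K$ does not subsume $K'$, since a directed cycle of length $2n$ has no closed directed walk of length $n$. This contradicts $K\in Carc$. $\square$

## 5 Related Work

The procedure and its completeness theorem are due to Yamamoto, Ray and Inoue [12]. Their proof starts from the completeness of the original CF-induction [2] and uses both Herbrand's theorem and the Subsumption Theorem for resolution. It introduces five auxiliary operators and proves three results on their ordering. Two further lemmas absorb resolution and instantiation into the bridge formula. Ground hypotheses are treated next, with a separate case for tautologies, and the result is then lifted. Of these ingredients, our proof keeps only Herbrand's theorem.

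Lemma 1 also avoids a difficulty in the lifting step of [12], which passes from a set $H'$ of ground instances of $H$ to its double complement. Equivalent theories need not have equivalent anti-instantiations. For $H=\{p(a),\,q(a),\,p(X)\vee q(X)\}$ and $H'=H\{X/a\}$, the double complement is $\{p(a),q(a)\}$, and no anti-instantiation of it is equivalent to $H$. Our argument needs only the entailments (2), so the syntactic form of $\overline G$ is irrelevant.

Characteristic clauses come from Inoue [1]. The existence of a bridge formula that contradicts a given hypothesis, and the role of $NewCarc$, come from Inoue [2]. The proof of Theorem 3 and Step 1 of Lemma 1 reprove these facts, and we claim no novelty for them. Complements of sets of ground instances also underlie A. Yamamoto's residue hypotheses [8]. The clause product in (1) is the usual clausal form of a disjunction. Our contribution is to use it, together with (2), in place of the analysis of derivations.

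Later work includes Y. Yamamoto's thesis [9] and a comparison of upward and downward generalisation in CF-induction [10]. Yamamoto, Inoue and Iwanuma [11] reduce inverse entailment to inverse subsumption, and Toth [7] proves a result of that kind for definite programs. Inverse subsumption may drop literals and add clauses, which Step 4 may not. We know of no shorter proof of Theorem 3 in this literature. We have not consulted the full texts of [9,10,11], so our detailed comparison is with [12].

Three further attributions are from memory, and no proof depends on them. Bounded subsumption appears in Loveland [3] and is, as we recall, the notion used in [1]. Infinite subsumption chains of cycle clauses, as in Proposition 1, are a standard device [6]. Marquis [4] discusses the failure of propositional properties of prime implicates in first-order logic.

## 6 Conclusion and Future Work

Under the covering property, the completeness of CF-induction with $\gamma$-operator follows from Herbrand's theorem and construction (1). The property always holds with bounded subsumption. With unrestricted subsumption completeness can fail, and Theorem 4 identifies the derivable hypotheses for any bias specified without Skolem constants.

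The proof also shows that one $\gamma$-step per clause of the bridge formula suffices, and that anti-instantiation may be limited to replacing every Skolem constant by a variable. It gives no search strategy, since $G$ is built from the target hypothesis and $\overline H$ can be exponentially larger than $H$. A natural next question is which classes of hypotheses can be reached through small theories $G$.
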